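\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The Kraft inequality for constrained sequences: a converse for smooth lengths\\ and constraints of any order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study codes that map each source symbol to a fixed binary word and need to be uniquely decodable only on the sequences that the source can produce. Dalai and Leonardi showed that the lengths of such a code satisfy a spectral inequality $\rho\le1$, and that this is not sufficient. We prove a converse for large alphabets and constraints of any order, finite or infinite. The constraint acts on a fixed finite set of symbol classes. Suppose that the Kraft sums of the classes are bounded by a vector with $\rho<1$, and that in each class the Kraft weight varies slowly enough with the length, to a degree that depends on the constraint and on that vector. Then a code with exactly the given lengths exists, and it has finite decoding delay. Hence $\rho\le 1$ describes the closure of the set of attainable Kraft sums for every constraint. We also find the asymptotically optimal average length when the classes are large and have a flat information spectrum, as under Zipf's law.
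\end{abstract}

\section{Introduction}
The Kraft inequality has two halves. McMillan \cite{mcmillan} proved that every uniquely decodable code satisfies it, and Kraft \cite{kraft} that any lengths satisfying it belong to some code. The second half is the one that reduces the design of a code to a choice of lengths.

When the source cannot produce all sequences, a code may violate the inequality and still be decodable. For first order Markov sources, Dalai and Leonardi \cite{DL05} extended McMillan's half: a matrix $\mathbf Q$, built from the lengths and the allowed transitions, has spectral radius at most one. They showed by three-symbol examples that Kraft's half fails. They left open the search for sufficient conditions and for optimal codes, and pointed to constraints of higher order as a further problem (see also \cite[Remark 2]{DL08}). Merhav \cite{merhav} has recently raised the same sufficiency question for finite-state encoders.

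The difficulty is that the encoder has no memory. Whether a symbol is allowed may depend on symbols far in the past, while its codeword depends on the symbol alone. One would expect such an encoder to obey further inequalities, which become more severe as the range of the constraint grows.

In this paper we show that, in terms of Kraft sums and up to boundary points, there are none. We group the symbols into finitely many classes and allow any constraint on the sequence of classes. Theorem~\ref{th:main} says that the strict spectral inequality is sufficient when, in each class, the Kraft weight is spread smoothly enough over the lengths. This hypothesis forces the alphabet to be large. Some hypothesis is needed because of the examples in \cite{DL05}, which put most of the weight on a single length. To our knowledge, no converse reaching the spectral bound was known for general constraints.

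The proof rests on two observations. First, if the decoder sees a marker inside each codeword but not the boundaries, then the distance between two markers is the \emph{sum} of two numbers chosen separately by two consecutive symbols. Second, such sums let the decoder read one entry of a table, at an address unknown to the encoder, for the price of that entry alone. We begin with an example of the second fact.

\section{A second order example}
Let the symbols be divided into classes $0,1,2$, and let the only rule on the sequence of classes be $y_{i+2}\neq y_i$. Any two symbols can be adjacent, so first order transitions offer no gain. However, there are only $9\cdot2^{n-2}$ class sequences of length $n\ge2$. If each class has Kraft sum $\kappa$, McMillan's counting argument thus requires only $2\kappa\le1$, and leaves room for a total Kraft sum of $3/2$. A code whose words all have the same length, however large, cannot exceed $1$.

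For each class $w$, let $\varphi_w:\{0,1,2\}\to\{0,1\}$ separate the two classes other than $w$. An encoder that remembered $y_i=w$ would describe $y_{i+2}$ by the single bit $\varphi_w(y_{i+2})$. Our encoder can compute the table $\varphi(\tau)=(\varphi_0(\tau),\varphi_1(\tau),\varphi_2(\tau))$ for the current class $\tau$, but does not know which entry is needed.

Let us change the rules for a moment. Give each symbol a head $\alpha$ and a tail $\beta$ in $\mathbb F_2^7$, and suppose the decoder receives
\[
\alpha_1,\quad \beta_1+\alpha_2,\quad\ldots,\quad \beta_{n-1}+\alpha_n,\quad\beta_n .
\]
Each additional symbol costs seven bits. We put $64$ symbols in each class $\tau$, indexed by $x,z\in\mathbb F_2^3$, and set
\[
\alpha=(x_\tau;\ z;\ \varphi(\tau)),\qquad \beta=(0;\ x;\ z).
\]
Write $x^i,z^i$ for the indices of the $i$-th symbol, and suppose that $y_i$ is known. The first bit of $\beta_{i-1}+\alpha_i$ is $x^i_{y_i}$. With it, the middle part of $\beta_i+\alpha_{i+1}$ gives $z^{i+1}_{y_i}$. With that bit, the last part of $\beta_{i+1}+\alpha_{i+2}$ gives $\varphi_{y_i}(y_{i+2})$, and hence $y_{i+2}$. To start, $\alpha_1$ shows $\varphi(y_1)$ and $z^1$, and $z^1$ uncovers $\varphi(y_2)$; the map $\varphi$ is injective.

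Once the classes are known, we read backwards. The tail $\beta_n$ identifies the last symbol, which gives $\alpha_n$, then $\beta_{n-1}$, and so on. We have decoded an alphabet of $192$ symbols at seven bits each, for a Kraft sum of exactly $3/2$. The two useless entries of the table cost nothing, because they were added to data that are recovered later.

\section{Overlapping labels for general constraints}
Let $T$ be a finite set of classes. A \emph{constraint} is a set $Y$ of words over $T$ that contains every factor (block of consecutive letters) of each of its words. The words of positive probability of any stationary process form a constraint. We do not assume that $Y$ has finite order or is a regular language.

For a nonnegative vector $\kappa=(\kappa_\tau)_{\tau\in T}$, put
\[
Z_n(\kappa)=\sum_{y\in Y\cap T^n}\kappa_{y_1}\cdots\kappa_{y_n}.
\]
Since $Z_{n+m}\le Z_nZ_m$, we can define
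\begin{equation}\label{eq:rho}
\rho_Y(\kappa)=\lim_{n} Z_n(\kappa)^{1/n}=\inf_n Z_n(\kappa)^{1/n}.
\end{equation}
In particular, $\rho_Y(\kappa)<1$ if and only if $Z_r(\kappa)<1$ for some $r\ge1$. Inequalities between vectors are componentwise, logarithms are in base $2$, and $[m]=\{0,\ldots,m-1\}$.

We now extend the example to every constraint. The additions will take place in a cyclic group, because they are later to be performed on lengths.

\begin{lemma}\label{le:labels}
Let $\kappa>0$ and $Z_r(\kappa)<1$. There are an integer $M$, disjoint finite sets of labels $\Lambda_\tau$ with $|\Lambda_\tau|>\kappa_\tau M$, and maps $\alpha,\beta$ from the labels to $\mathbb Z_M$ with the following property. For $y_1\cdots y_n\in Y$ and $\lambda_i\in\Lambda_{y_i}$, put $g_0=\alpha(\lambda_1)$, $g_n=\beta(\lambda_n)$ and
\[
g_i=\beta(\lambda_i)+\alpha(\lambda_{i+1}),\qquad 0<i<n .
\]
Then
\begin{itemize}
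\item[a)] $y_i$ is determined by $g_0,\ldots,g_{i-1}$;
\item[b)] if $i+r\le n$, then $\lambda_i$ is determined by $g_0,\ldots,g_{i+r-1}$;
\item[c)] the complete list $g_0,\ldots,g_n$ determines all the labels.
\end{itemize}
The rules in a) and b) do not depend on $n$.
\end{lemma}

\begin{IEEEproof}
\emph{Addresses.} Choose $\kappa'>\kappa$ with $Z_r(\kappa')<1$. Add a letter $*$ to $T$, and let $W$ be the set of words of length at most $r$ over $T\cup\{*\}$, including the empty word $\epsilon$. For $w\in W$ and $\tau\in T$, let $w\cdot\tau$ be $w\tau$ if $|w|<r$, and $w\tau$ without its first letter if $|w|=r$. When $|w|=r$, call $\tau$ \emph{admissible at} $w$ if $w\cdot\tau$ contains a $*$ or belongs to $Y$.

For $|w|=r$, let $v_w$ be the sum of $\kappa'_{\tau_1}\cdots\kappa'_{\tau_j}$ over all sequences of $j\ge0$ successive admissible steps from $w$. Any $r$ consecutive letters of such a sequence form a word of $Y$. The sequences of $j$ steps therefore contribute at most
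\[
Z_r(\kappa')^{\lfloor j/r\rfloor}\Big(1+\sum_\tau\kappa'_\tau\Big)^{r},
\]
and $v_w$ is finite. The term $j=0$ equals $1$, so
\begin{equation}\label{eq:v}
\sum_{\tau\text{ admissible at }w}\kappa'_\tau\, v_{w\cdot\tau}<v_w .
\end{equation}
These inequalities are strict and homogeneous. We can thus replace the $v_w$ by positive integers that still satisfy them. For $|w|<r$ we put $v_w=1$.

\emph{Labels.} Let $D$ be a large integer and $E_\tau=\lfloor\kappa'_\tau D\rfloor$. By (\ref{eq:v}), for every $w$ of length $r$ there is an injection $\varphi_w$ from
\[
\{(\tau,e,z):\ \tau\text{ admissible at }w,\ e\in[E_\tau],\ z\in[v_{w\cdot\tau}]\}
\]
into $[Dv_w]$. A label of class $\tau$ is a triple $(\tau,e,b)$, where $e\in[E_\tau]$ and $b=(b_w)_{w\in W}$ is a table with $b_\epsilon=0$ and $b_w\in[Dv_w]$ for $w\ne\epsilon$. Write $b_w=x_w+Dz_w$ with $x_w\in[D]$ and $z_w\in[v_w]$. From the label we compute a second table,
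\begin{equation}\label{eq:a}
a_w=\begin{cases}
x_{w\cdot\tau}& |w|<r,\\
\varphi_w(\tau,e,z_{w\cdot\tau})& |w|=r,\ \tau\text{ admissible at }w,\\
0&\text{otherwise.}
\end{cases}
\end{equation}
Note that $a_w\in[Dv_w]$.

The set $W$ does not depend on $D$. By the prime number theorem we can choose distinct primes $p_w\ge Dv_w$ with $p_w/(Dv_w)\to1$ as $D\to\infty$. Let $M=\prod_w p_w$, and define $\alpha,\beta\in\mathbb Z_M$ by
\[
\alpha\equiv a_w,\qquad \beta\equiv b_w\pmod{p_w}\quad\text{for all }w\in W .
\]
Since only the entry $b_\epsilon$ is fixed,
\[
\frac{|\Lambda_\tau|}{M}=\frac{E_\tau}{D}\prod_{w\in W}\frac{Dv_w}{p_w}\longrightarrow\kappa'_\tau .
\]
We fix $D$ so large that $|\Lambda_\tau|>\kappa_\tau M$ for all $\tau$.

\emph{Forward decoding.} We mark the quantities belonging to $\lambda_i$ with a superscript $i$, and put $b^0=0$. For $0\le i<n$,
\begin{equation}\label{eq:sum}
g_i\equiv b^i_w+a^{i+1}_w\pmod{p_w}.
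\end{equation}
Both terms lie in $[p_w]$, so, given $g_i$, either one determines the other.

Let $h_i=*^ry_1\cdots y_i$. We claim that $g_0,\ldots,g_{i-1}$ determine $y_1,\ldots,y_i$ and $e^1,\ldots,e^i$, as well as $b^i_w$ for every suffix $w\in W$ of $h_i$. This is clear for $i=0$. Suppose that it holds for some $i<n$. By (\ref{eq:sum}), $g_i$ gives $a^{i+1}_w$ for all these suffixes.

Let $s$ be the suffix of length $r$. The class $y_{i+1}$ is admissible at $s$, since $s\cdot y_{i+1}$ contains a $*$ or is a factor of $y_1\cdots y_n$. Inverting $\varphi_s$, we obtain $y_{i+1}$, $e^{i+1}$ and $z^{i+1}_{s\cdot y_{i+1}}$. Each shorter suffix $w$ gives $x^{i+1}_{wy_{i+1}}$, and the words $wy_{i+1}$ are exactly the nonempty suffixes of $h_{i+1}$ in $W$. The longest of them is $s\cdot y_{i+1}$, whose $z$ part we have just found. The others have $z$ part zero, and $b^{i+1}_\epsilon=0$. This proves the claim, and a).

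\emph{Backward decoding.} By (\ref{eq:a}) and (\ref{eq:sum}), for every $w\in W$ and $i<n$ the entry $b^i_w$ is determined by
\[
g_i,\quad y_{i+1},\quad e^{i+1},\quad b^{i+1}_{w\cdot y_{i+1}} .
\]
We iterate this dependence. If $i+r\le n$, then after $r$ steps we reach the entry of $b^{i+r}$ at the address $y_{i+1}\cdots y_{i+r}$, whatever $w$ was. By the claim, that entry and all the classes and values $e$ used on the way are determined by $g_0,\ldots,g_{i+r-1}$. This proves b). If $i+r>n$, we stop at an entry of $b^n$, which is read from $g_n$. This proves c).
\end{IEEEproof}

\section{A converse to the Kraft inequality}
Let $\mathcal X$ be a finite alphabet, each symbol of which has a class in $T$ and a positive integer length. A \emph{message} is a finite sequence of symbols whose sequence of classes is in $Y$. A code assigns a binary word to each symbol. It is \emph{uniquely decodable for} $Y$ if different messages give different concatenations.

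Let $N_\tau(l)$ be the number of symbols of class $\tau$ and length $l$. We define the \emph{profile} and the Kraft sum of the class by
\[
f_\tau(l)=N_\tau(l)2^{-l},\qquad k_\tau=\sum_l f_\tau(l).
\]
The sum of $2^{-\text{length}}$ over the messages of $n$ symbols is $Z_n(k)$. For a uniquely decodable code each total length contributes at most $1$, so $Z_n(k)\le n\,l_{\max}$ and
\begin{equation}\label{eq:nec}
\rho_Y(k)\le1 .
\end{equation}
This is Karush's argument \cite{karush}, as used in \cite{DL05}. For a first order source $\rho_Y(k)$ is the spectral radius of $\mathbf Q$.

We say that the lengths are \emph{$\delta$-smooth} if
\[
\sum_{l\in\mathbb Z}|f_\tau(l+1)-f_\tau(l)|\le\delta\qquad\text{for every }\tau .
\]
For a unimodal profile this just says that $N_\tau(l)\le\frac\delta2\,2^l$ for all $l$: the class asks for only a small fraction of the words of each length. The Kraft sum itself can be arbitrarily large.

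\begin{theorem}\label{th:main}
Let $Y$ be a constraint on a finite set of classes and let $\kappa>0$ satisfy $\rho_Y(\kappa)<1$. Choose $r$ with $Z_r(\kappa)<1$. There is $\delta>0$ such that, on any finite alphabet, all $\delta$-smooth lengths with $k\le\kappa$ are the lengths of a binary code that is uniquely decodable for $Y$. Each symbol can be decoded once the next $r$ codewords have been received or the message has ended.
\end{theorem}

\begin{IEEEproof}
Take $M$, $\Lambda_\tau$, $\alpha$ and $\beta$ from Lemma~\ref{le:labels}. The codewords will have the form
\begin{equation}\label{eq:word}
L\,u\,B\,R,
\end{equation}
where $u=0^{m-1}1$ is a marker with $m>M$, the pads $L$ and $R$ carry a label in their lengths, and the body $B$ adjusts the total length. The \emph{weight} of an object of length $j$ is $2^{-j}$.

\emph{Pads.} A left pad is any word of length less than $M$. A right pad is a word that does not contain $u$ and does not end with $0^{m-M}$. Pads may be empty.

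If $R$ is a right pad and $L$ a left pad, then $u$ occurs in $RLu$ only at the end. Indeed, any other occurrence would have its final $1$ in $R$ or in $L$. The first case is excluded by definition. In the second, $R$ would end with more than $m-M$ zeros.

Let $s_j$ be the probability that $j$ fair bits do not contain $u$. In an infinite sequence of fair bits, the first occurrence of $u$ ends at position $j+m$ with probability $s_j2^{-m}$. Hence $\sum_{j\ge0}s_j=2^m$. Since $s_j$ is nonincreasing and at most $1$, for each $c\in[M]$
\[
\sum_{j\equiv c\ (\mathrm{mod}\ M)}s_j\ \ge\ \frac1M\sum_{j\ge c}s_j\ \ge\ \frac{2^m}{M}-1 .
\]
The words that avoid $u$ and end with $0^{m-M}$ have total weight at most $2^{-(m-M)}\sum_js_j=2^M$. So the right pads of length congruent to $c$ have total weight at least $2^m/M-1-2^M$.

\emph{Frames.} A frame is a triple $(\lambda,L,R)$ made of a label, a left pad and a right pad, with
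\[
|L|\equiv\alpha(\lambda),\qquad |R|\equiv\beta(\lambda)\pmod M .
\]
Its class is that of $\lambda$, and its length is $|L|+m+|R|$. The label fixes $|L|$, and the left pads of that length have total weight $1$. The frames with a given label therefore have total weight at least
\[
\frac1M-(1+2^M)2^{-m}.
\]
Since $|\Lambda_\tau|>\kappa_\tau M$, we can fix $m$ so that the frames of each class $\tau$ have total weight greater than $\kappa_\tau$. We keep a finite set $\Phi_\tau$ of them, of weight $\Omega_\tau>\kappa_\tau$. Let $J$ be the greatest length of a frame that has been kept. Nothing so far depends on the alphabet or on the prescribed lengths. We choose $\delta>0$ so that
\begin{equation}\label{eq:delta}
\frac{\kappa_\tau+J\delta}{\Omega_\tau}+2^{J+1}\delta\le1\qquad\text{for every }\tau .
\end{equation}

\emph{Bodies.} Let $\delta$-smooth lengths with $k\le\kappa$ be given. The profiles have finite support, so they are bounded by $\delta$. The shortest length thus satisfies $2^{-l_{\min}}\le\delta$, and $l_{\min}>J$ by (\ref{eq:delta}). Put
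\[
F_\tau(i)=\max_{0\le j\le J}f_\tau(i+j),\qquad
n_\tau(i)=\left\lceil\frac{2^iF_\tau(i)}{\Omega_\tau}\right\rceil .
\]
Both vanish for $i<l_{\min}-J$ and for $i>l_{\max}$. From
\[
F_\tau(i)\le f_\tau(i)+\sum_{j=0}^{J-1}|f_\tau(i+j+1)-f_\tau(i+j)|
\]
we get $\sum_iF_\tau(i)\le\kappa_\tau+J\delta$. Consequently
\[
\sum_i n_\tau(i)2^{-i}\le\frac{\kappa_\tau+J\delta}{\Omega_\tau}+2^{J+1-l_{\min}}\le1 .
\]
By Kraft's theorem there is a prefix code $\mathcal B_\tau$ with $n_\tau(i)$ words of each length $i$.

The number of pairs $(\phi,B)\in\Phi_\tau\times\mathcal B_\tau$ of total length $l$ is
\[
\sum_{\phi\in\Phi_\tau}n_\tau(l-|\phi|)\ \ge\ \sum_{\phi\in\Phi_\tau}\frac{2^{\,l-|\phi|}f_\tau(l)}{\Omega_\tau}=N_\tau(l).
\]
We can therefore assign distinct pairs to the symbols, each of the right class and length. A symbol with frame $(\lambda,L,R)$ and body $B$ receives the codeword (\ref{eq:word}).

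\emph{Decoding.} A message of $n$ symbols is encoded as
\[
L_1\ uB_1\ (R_1L_2)\ uB_2\ (R_2L_3)\ \cdots\ uB_n\ R_n .
\]
Modulo $M$, the lengths of the gaps $L_1,R_1L_2,\ldots,R_n$ are the numbers $g_0,g_1,\ldots,g_n$ of Lemma~\ref{le:labels}.

The first occurrence of $u$ is the first marker, and it gives $g_0$. Suppose that the decoder has reached the end of the $i$-th marker and knows $g_0,\ldots,g_{i-1}$. By a) it knows $y_i$, so it can read $B_i$ with the prefix code $\mathcal B_{y_i}$. It then looks for $u$ in the bits that follow $B_i$. If $i<n$, the first occurrence is the next marker. If $i=n$, there is none and the string ends. In both cases the decoder obtains the next gap, and $g_i$.

By b) and c), the label $\lambda_i$ is known when marker $i+r$ or the end of the string is reached. It gives $|L_i|$ and, if $i<n$, also $|L_{i+1}|$, which is the residue of $g_i-\beta(\lambda_i)$ in $[M]$. The decoder can now cut $L_i$ and $R_i$ out of their gaps. It has found the frame and the body of the $i$-th symbol, and hence the symbol.
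\end{IEEEproof}

A first consequence is that (\ref{eq:nec}) cannot be improved for any constraint, except on its boundary.

\begin{corollary}\label{co:region}
Fix a constraint $Y$. The closure of the set of vectors $k$ of the codes that are uniquely decodable for $Y$, over all finite alphabets, is $\{\kappa\ge0:\rho_Y(\kappa)\le1\}$.
\end{corollary}

\begin{IEEEproof}
The function $\rho_Y$ is upper semicontinuous by (\ref{eq:rho}). It is also lower semicontinuous, because it is monotone and homogeneous, and the nonnegative vectors close enough to $\kappa$ dominate $(1-\eta)\kappa$, for any given $\eta>0$. One inclusion now follows from (\ref{eq:nec}).

By continuity and homogeneity, a vector with $\rho_Y\le1$ is a limit of positive vectors $\kappa$ with dyadic rational entries and $\rho_Y(\kappa)<1$. For such a vector, take $N_\tau(l)=\kappa_\tau2^{l-j}$ on $2^j$ consecutive lengths, large enough for these numbers to be integers. Then $k=\kappa$, and the variation of $f_\tau$ is $2^{1-j}\kappa_\tau$. Theorem~\ref{th:main} applies for large $j$.
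\end{IEEEproof}

In the example of Section II, ordinary concatenated codes thus reach total Kraft sums arbitrarily close to $3/2$.

Because the theorem allows arbitrary constraints, the code need not even be designed for a particular one.

\begin{corollary}\label{co:univ}
For every $\kappa>0$ and $r\ge1$ there is $\delta>0$ with the following property. All $\delta$-smooth lengths with $k\le\kappa$ are the lengths of a single code that is uniquely decodable for every constraint with $Z_r(\kappa)<1$. The decoder need not know which constraint is in force.
\end{corollary}

\begin{IEEEproof}
For $S\subseteq T^r$ with $\sum_{y\in S}\kappa_{y_1}\cdots\kappa_{y_r}<1$, let $Y_S$ consist of the words whose factors of length $r$ all lie in $S$. Then $\rho_{Y_S}(\kappa)<1$, and every constraint in the statement is contained in some $Y_S$. The union $Y'$ of these finitely many sets is a constraint, and $\rho_{Y'}(\kappa)=\max_S\rho_{Y_S}(\kappa)<1$. Apply Theorem~\ref{th:main} to $Y'$.
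\end{IEEEproof}

We also obtain a partial answer to the question in \cite{merhav}. There one is given the next-state function and the output lengths of a finite-state encoder, and asks for output words that make it information lossless. Suppose that the Kraft sum of the inputs leading from state $\sigma$ to state $\sigma'$ is at most $K_{\sigma\sigma'}$, where $\mathbf K$ has spectral radius less than one. Take the pairs (state, input) as symbols, the pairs $(\sigma,\sigma')$ with $K_{\sigma\sigma'}>0$ as classes, and the paths as $Y$. Then $Z_n$ is the sum of the entries of $\mathbf K^n$. So the words exist whenever the lengths are $\delta$-smooth, with $\delta$ depending only on $\mathbf K$.

\section{Optimal average lengths and entropy rate}
We now ask what takes the place of the Huffman length. Fix a stationary process of classes with marginal distribution $\nu>0$, and let $Y$ be its set of words of positive probability. Given the classes, the symbols are drawn independently, with a positive distribution $P_\tau$ on the finite class $\tau$. If the class process has entropy rate $h$, the source has entropy rate $\bar H+h$, where $\bar H=\sum_\tau\nu_\tau H(P_\tau)$.

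Let $h_Y(\nu)$ be the greatest entropy rate of a stationary class process that obeys $Y$ and has marginal $\nu$, with value $-\infty$ if there is none. The variational principle for the pressure \cite[Th.~9.10]{walters} states in this case that, for $\kappa>0$,
\[
\log\rho_Y(\kappa)=\max_{\nu'}\Big[h_Y(\nu')+\sum_\tau\nu'_\tau\log\kappa_\tau\Big].
\]
The entropy rate is affine and upper semicontinuous \cite[Ths.~8.1, 8.2]{walters}, so $h_Y$ is concave and upper semicontinuous. Convex duality and the homogeneity of $\rho_Y$ then give
\begin{equation}\label{eq:dual}
h_Y(\nu)=\inf\Big\{-\sum_\tau\nu_\tau\log\kappa_\tau:\ \kappa>0,\ \rho_Y(\kappa)\le1\Big\}.
\end{equation}

We let the classes grow. For a distribution $P$, let $\imath=-\log P(X)$ be the information of a symbol $X$ drawn from $P$, and let $\pi_q(j)=\Pr(\lceil q\imath\rceil=j)$. We call a sequence of distributions \emph{flat} if, for every integer $q\ge1$,
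\[
\sum_j|\pi_q(j+1)-\pi_q(j)|\longrightarrow0 .
\]

Zipf's law $P(i)=1/(iC_N)$, $1\le i\le N$, is flat as $N\to\infty$. Indeed, each value of $j$ corresponds to a range $A<i\le2^{1/q}A$. If the range lies within $[1,N]$, its probability is $(q^{-1}\ln2+O(1/A))/C_N$, and the ranges at the two ends have probability $O(1/C_N)$. Since $A$ grows geometrically with $j$, the sum above is $O(1/\log N)$ for fixed $q$.

\begin{theorem}\label{th:avg}
Fix the class process, and let each $P_\tau$ run through a flat sequence. The least average length of a code that is uniquely decodable for $Y$ is
\[
\bar H+h_Y(\nu)+\gamma+o(1),
\]
where $\gamma=\log\log e-\frac12=0.0287\ldots$
\end{theorem}

\begin{IEEEproof}
By flatness, in each class $\lceil q\imath\rceil$ is asymptotically uniform modulo $q$, for every $q$. So $\imath$ is asymptotically uniform modulo $1$. Also $\max_j\pi_1(j)\to0$, so the least value of $\imath$ tends to infinity. Put $\theta=\log\log e-1$, and note that
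\begin{equation}\label{eq:int}
\int_\theta^{\theta+1}2^{-t}\,dt=1,\qquad\int_\theta^{\theta+1}t\,dt=\gamma .
\end{equation}
Expectations below are taken within a class $\tau$.

\emph{Lower bound.} Given a uniquely decodable code, put $U=l(X)-\imath+\log k_\tau$. Then $E[2^{-U}]=1$, so $E[U]=E[\psi(U)]$ for
\[
\psi(t)=t+(2^{-t}-1)\log e .
\]
This function is convex and $\psi(\theta)=\psi(\theta+1)$. It therefore dominates the continuous function $\tilde\psi$ of period $1$ that agrees with it on $[\theta,\theta+1]$. As lengths are integers,
\[
E[U]\ge E[\tilde\psi(\log k_\tau-\imath)]=\gamma+o(1)
\]
by (\ref{eq:int}). The error is uniform in $k_\tau$, because the translates of $\tilde\psi$ are equicontinuous. The average length is thus at least $\bar H-\sum_\tau\nu_\tau\log k_\tau+\gamma-o(1)$, and we conclude by (\ref{eq:nec}) and (\ref{eq:dual}).

\emph{Upper bound.} Let $\eta>0$. By (\ref{eq:dual}) we can choose $\kappa>0$ with $\rho_Y(\kappa)<1$ and $-\sum_\tau\nu_\tau\log\kappa_\tau<h_Y(\nu)+\eta$, and such that each $c_\tau=\theta-\log\kappa_\tau$ is rational. In class $\tau$ take the lengths $\lceil\imath+c_\tau\rceil$, which are eventually positive. The variable $l(X)-\imath+\log\kappa_\tau$ is asymptotically uniform on $[\theta,\theta+1]$. By (\ref{eq:int}), $k\to\kappa$ and the average length is
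\[
\bar H-\sum_\tau\nu_\tau\log\kappa_\tau+\gamma+o(1).
\]

It remains to check smoothness. The value $f_\tau(l)$ is the expectation of $2^{\imath-l}$ restricted to the event $\lceil\imath+c_\tau\rceil=l$. Take $q$ with $qc_\tau$ an integer, and replace $\imath$ by $\lceil q\imath\rceil/q$. The event does not change, and the profile becomes
\[
\tilde f_\tau(l)=\sum_{i=0}^{q-1}2^{-c_\tau-i/q}\,\pi_q(ql-qc_\tau-i).
\]
By flatness the variation of $\tilde f_\tau$ tends to zero, while
\[
\sum_l|\tilde f_\tau(l)-f_\tau(l)|\le(2^{1/q}-1)k_\tau .
\]
Since $q$ can be arbitrarily large, the variation of $f_\tau$ tends to zero too. Theorem~\ref{th:main}, applied to a fixed $\kappa^+>\kappa$ with $\rho_Y(\kappa^+)<1$, eventually provides a code with these lengths. Finally we let $\eta\to0$.
\end{IEEEproof}

Applied to independent classes, the theorem gives $\bar H+H(\nu)+\gamma+o(1)$ for the Huffman code. The term $\gamma$ is the cost of integer lengths, whose value is familiar from Huffman codes on large alphabets \cite{narimani}. In this regime, then, giving up the prefix condition saves exactly $H(\nu)-h_Y(\nu)$ bits per symbol in the limit.

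If the class process has the greatest entropy allowed by its constraint and its marginal, the best code exceeds the entropy rate by only $\gamma+o(1)$, however long the memory is. In the example of Section II, with equiprobable class sequences and Zipf's law in each class, the saving tends to $\log(3/2)$ bits per symbol, although adjacent symbols are independent.

\section{Final considerations}
Codes that are injective only on a given language have been studied under several names. Markov's school calls the subject alphabetic coding \cite{markov}, and Zhil'tsova \cite{zhiltsova} proved that optimal coding is undecidable for context-free languages. Codes under local and sofic constraints are treated in \cite{reutenauer,restivo,beal}. Constructions that reach the entropy bound, such as Krieger's embedding theorem \cite{krieger} and state splitting \cite{ach}, give the encoder memory or anticipation. The sufficiency statements in \cite{merhav} assume the ordinary Kraft inequality at every state, or encode long blocks anew. Della Fiore \cite{dellafiore} improves on an example of \cite{DL08} with a code that acts on whole messages. In Theorem~\ref{th:main} the encoder is a fixed table and the lengths are prescribed.

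Some of our ingredients come from elsewhere. The integers in (\ref{eq:v}) form an approximate eigenvector, as in \cite{ach}, and markers go back at least to Gilbert \cite{gilbert}. Masking a table so that only one entry can be read recalls the protocols of Feige, Kilian and Naor \cite{fkn}. Using message data where randomness would be expected, and recovering the data afterwards, is the idea of bits-back coding \cite{frey}.

Dalai and Leonardi compared their codes with Slepian--Wolf coding \cite{slepian}, in which only the decoder exploits dependence. Theorem~\ref{th:main} gives this comparison a precise form. Let $d$ separate encoders, with disjoint sets of classes, write their codewords in turn on one line, and let their classes in each round form a tuple in a set $S$. Then $\rho_Y(\kappa)^d=\sum_{y\in S}\kappa_{y_1}\cdots\kappa_{y_d}$. If this sum is below one, all sufficiently smooth lengths with $k\le\kappa$ can be used with no error at all, whatever the structure of $S$.

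Our results are existence statements. The modulus $M$ is at least exponential in $|T|^r$, and the $\delta$ given by (\ref{eq:delta}) is far too small for practical use. We have not treated the case $\rho_Y(k)=1$, nor given an exact criterion for small alphabets. It also remains open how large $\delta$ can be, and whether for general constraints smoothness can be weakened to the bound $f_\tau(l)\le\delta$.

\end{document}
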